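\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathcal S}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{claim}{Claim}

\title{Every rational polyhedron cut by a rational second-order cone has polynomial split rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational polyhedra have finite split rank, and Bhardwaj and Narayanan recently showed that this rank is polynomial in the input size. We extend both statements beyond polyhedra. If a set is defined by rational linear inequalities and one rational second-order cone constraint, then polynomially many split closures give the closed convex hull of its integer points. The set may be unbounded, the hull may have infinitely many facets, and the Chv\'atal rank may be infinite. The bound does not depend on the number of linear inequalities. With two convex quadratic constraints, or with one convex cubic constraint, the split rank can be infinite.
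\end{abstract}

For a convex set $K\subseteq\R^n$, its \emph{split closure} is
$$\Sp(K):=\bigcap_{c\in\Z^n}\conv\{x\in K: cx\in\Z\}.$$
Write $\Sp^0(K):=K$ and $\Sp^t(K):=\Sp(\Sp^{t-1}(K))$, and let $K_I$ be the topological closure of $\conv(K\cap\Z^n)$. The \emph{split rank} of $K$ is the least $t$ with $\Sp^t(K)=K_I$. It is infinite if there is no such $t$.

The operator goes back to Cook, Kannan and Schrijver~\cite{CKS}. That rational polyhedra have finite split rank follows from the theorem of Chv\'atal~\cite{Chvatal} and Schrijver~\cite{Schrijver80} on Chv\'atal closures, and Pashkovich~\cite{Pashkovich} gave a direct proof. Compact convex sets are covered as well, since each lies in a rational polytope with the same integer points. The best general bound that we know in the literature is the following.

\begin{theorem}[Bhardwaj and Narayanan~\cite{BN}]\label{thm:BN}
A rational polyhedron whose description has dense binary encoding length $s$ has split rank $O((s+1)^9)$.
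\end{theorem}

In this note we allow a nonlinear constraint, with no assumption of boundedness, full dimension or integer feasibility. For $k\ge1$ let
$$L:=\Big\{y\in\R^{k+1}: y_0\ge\sqrt{y_1^2+\dots+y_k^2}\Big\}.$$

\begin{theorem}\label{thm:main}
Let
\begin{equation}\label{eq:K}
K=\{x\in\R^n: Ax\le b,\ A'x+b'\in L\},
\end{equation}
where the entries of $A,b,A',b'$ are integers of absolute value at most $\Delta\ge2$. Then the split rank of $K$ is finite, and it is at most $(n+k+\log_2\Delta)^{O(1)}$.
\end{theorem}

The constraint $A'x+b'\in L$ can express any rational convex quadratic inequality, as well as a quadratic cone or the region inside one sheet of a two-sheeted hyperboloid. Taking $A'=0$ and $b'=0$ gives back the finiteness theorem of~\cite{Pashkovich} and the polynomiality in Theorem~\ref{thm:BN}, now with no dependence on the number of inequalities. We do not try to optimize the exponent. A factor $\log\Delta$ is needed already for polytopes in $\R^3$, see~\cite[Lemma~19]{CDDFG}.

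Rationality cannot be dropped, since the ray $\R_+(1,\sqrt2)$ is its own split closure. Nor can the number or the degree of the nonlinear constraints be increased.

\begin{theorem}\label{thm:sharp}
There are closed convex sets of infinite split rank that are obtained from a rational polyhedron by adding
\begin{itemize}
\item[(a)] two rational convex quadratic inequalities, or
\item[(b)] one inequality $F\le0$, where $F$ is a rational cubic polynomial that is convex on the polyhedron.
\end{itemize}
\end{theorem}

The closest earlier work on unbounded conic sets is by Santana and Dey~\cite{SD}. They obtain each valid inequality that cuts off a bounded part of the set from a polyhedral relaxation, which depends on the inequality, and they describe integer hulls of conic sets in the plane. They also note that every polyhedron containing $K=\{x\in\R^2_+:x_1x_2\ge1\}$ has integer points violating the inequality $x_1\ge1$ of $K_I$. The route through Chv\'atal closures fails for this set too, as its $t$th Chv\'atal closure contains $K+(0,t)$. The effect of a single split on a convex quadric is computed in~\cite{MKV}. Finite generation of the integer points of $L$ up to a group action is studied in~\cite{DMXZ}.

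Our task is to bound the rank of infinitely many inequalities uniformly. For each of them we choose lattice coordinates in which the quadratic form of $L$ has small coefficients, using Hermite's majorants from the classical reduction theory of indefinite forms. Some linear constraints become arbitrarily large in these coordinates. We show that they matter only on finitely many faces of $L$, where they can be treated separately. The following facts are used repeatedly.

\begin{obs}\label{obs}
Let $X$ and $Y$ be convex sets.
\begin{itemize}
\item[(a)] If $\pi$ is an integral affine map with $\pi(X)\subseteq Y$, then $\pi(\Sp^t(X))\subseteq\Sp^t(Y)$.
\item[(b)] Let $\sigma$ and $g$ be integral affine functions with $\sigma\ge0$ and $g\ge-h$ on $X$, where $h\ge0$. If $g\ge0$ on $\Sp^t(X\cap\{\sigma=0\})$, then $g+h\sigma\ge0$ on $\Sp^{t+1}(X)$.
\end{itemize}
\end{obs}

Part (a) is immediate from the definition, and so is the identity $\Sp^t(X)\cap\{\sigma=0\}=\Sp^t(X\cap\{\sigma=0\})$ in the setting of (b). Hence $g+h\sigma\ge0$ at all points of $\Sp^t(X)$ where $\sigma$ is an integer, which gives (b).

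\section{Proof of the main theorem}

Put $\ell:=n+k+\log_2\Delta$. A number is \emph{small} if its absolute value is at most $2^{\ell^{C}}$ for an absolute constant $C$. A vector, matrix or affine function is small if its coefficients are. The constant $C$ grows a bounded number of times during the proof, and never depends on any data. All dimensions are $O(\ell)$, while the number of inequalities in a system is unrestricted.

We use the usual consequences of Cramer's rule and the Hermite normal form~\cite[Chapters 5 and 10]{Schrijver86}. A cone is defined by small integral inequalities if and only if it is generated by small integral vectors. A polytope defined by small integral inequalities has small vertices. The kernel of a small integral matrix becomes a coordinate subspace after a small unimodular transformation.

The first two claims concern polyhedra. The first is the proximity argument of Cook, Gerards, Schrijver and Tardos~\cite{CGST}.

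\begin{claim}\label{cl:prox}
Let $G$ be a small integral matrix, and let all entries of $\gamma$ be at most $\Gamma$, a small positive integer. If $Gz\ge\gamma$ has an integral solution, then it has a small integral solution.
\end{claim}

\begin{proof}
Let $z$ be an integral solution. Consider the cone of vectors $u$ with $G_ju\ge0$ if $G_jz\ge0$, and $G_ju\le0$ otherwise. Write $z=\sum\mu_iu_i$ with $\mu_i\ge0$ and linearly independent small integral vectors $u_i$ of this cone. Put $\mu_i':=\mu_i-\max\{0,\lfloor\mu_i\rfloor-\Gamma\}$, so that $\mu_i'=\mu_i$ or $\mu_i'\ge\Gamma$. Then $z':=\sum\mu'_iu_i$ is small and integral. If $G_jz<0$, then $G_jz'\ge G_jz$. Otherwise $G_jz'=G_jz$ or $G_jz'\ge\Gamma$.
\end{proof}

The second claim is a version of Theorem~\ref{thm:BN} that tolerates exponentially many inequalities. Its proof follows the method of Bhardwaj and Narayanan~\cite{BN}, with the universal barrier in place of their logarithmic barrier.

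\begin{claim}\label{cl:poly}
Let $Q\subseteq\R^N$ be defined by small integral inequalities. Let $g$ be a small integral affine function with $g\ge0$ on $Q\cap\Z^N$ and $g\ge-h$ on $Q$, where $h$ is a small positive integer. Then $g\ge0$ on $\Sp^{t}(Q)$ for some $t=\ell^{O(1)}$.
\end{claim}

\begin{proof}
Write $Q=\{x:s_i(x)\ge0\text{ for all }i\}$, with $g+h$ among the $s_i$. We may assume that $g$ is negative somewhere on $Q$. Take an integral vector $u$ in the relative interior of the recession cone of $Q\cap\{g\le0\}$. Then $g$ is constant along $u$. Delete the $s_i$ that increase along $u$. Adding multiples of $u$ shows that $g\ge0$ still holds at all integer points. The new recession cone of $Q\cap\{g\le0\}$ is a subspace along which $g$ and all remaining $s_i$ are constant. By Observation~\ref{obs}(a) we may project this subspace out. Then
$$\Omega:=\{x: g(x)<0,\ s_i(x)>-1\text{ for all }i\}$$
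is open, has small diameter, and contains no integer point.

By~\cite[Theorem~2.5.1]{NN}, $\Omega$ has a self-concordant barrier $\varphi$ with parameter $\vartheta=O(N)$. Let $\|\cdot\|_x$ be the Euclidean norm given by the Hessian of $\varphi$ at $x$, and let $\omega(a):=a-\log(1+a)$. We use three standard properties, see~\cite[Chapter~2]{NN} and~\cite[Chapter~4]{Nesterov}. For $x\in\Omega$, the open unit ball of $\|\cdot\|_x$ around $x$ lies in $\Omega$. For $x,x'\in\Omega$ and $0\le\lambda<1$,
\begin{align}
\varphi(x')&\ge\varphi(x)+\nabla\varphi(x)(x'-x)+\omega(\|x'-x\|_x),\label{eq:sc}\\
\varphi(x+\lambda(x'-x))&\le\varphi(x)-\vartheta\log(1-\lambda).\label{eq:range}
\end{align}
A segment in $\Omega_0:=Q\cap\{g\le-1/4\}$ can be prolonged inside $\Omega$ by an $\varepsilon$-fraction of its length, where $1/\varepsilon$ is small. By~\eqref{eq:range}, any two values of $\varphi$ on $\Omega_0$ differ by at most some positive $\Gamma=\ell^{O(1)}$.

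Let $\delta:=1/(6N^2+1)$ and $m:=\lfloor5\Gamma/\omega(\delta)\rfloor+1=\ell^{O(1)}$. Suppose that $Q'\subseteq Q$ is convex and $g\ge-H$ on $Q'$, where $H\ge1$. We show that $g>-3H/4$ on $\Sp^m(Q')$. Assume instead that $x_0\in\Sp^m(Q')$ and $g(x_0)\le-3H/4$. The convex function $\psi:=\varphi-4\Gamma g/H$ varies by at most $5\Gamma$ on $Q'\cap\Omega_0$. It is less than $\psi(x_0)$ on $Q'\cap\{g=-H/4\}$.

Let $i<m$, and let $x_i\in\Sp^{m-i}(Q')$ satisfy $g(x_i)<-H/4$ and $\psi(x_i)\ge\psi(x_0)$. In the norm $\|\cdot\|_{x_i}$, the distance from $x_i$ to $\Z^N$ is at least $1$. H\aa stad's theorem~\cite{Hastad} provides $c\in\Z^N$ such that the distance from $x_i$ to $\{x:cx\in\Z\}$ is at least $\delta$ times its distance to $\Z^N$. Now $x_i$ is a convex combination of points of $\Sp^{m-i-1}(Q')$ with $cx\in\Z$. One of them, $x_{i+1}$, has $\nabla\psi(x_i)(x_{i+1}-x_i)\ge0$. By convexity $\psi\ge\psi(x_0)$ on $[x_i,x_{i+1}]\cap\Omega$, so this segment does not meet $\{g=-H/4\}$. Thus $g(x_{i+1})<-H/4$, and~\eqref{eq:sc} gives $\psi(x_{i+1})\ge\psi(x_i)+\omega(\delta)$. After $m$ steps $\psi$ has grown by more than $5\Gamma$, a contradiction.

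So $g>-1$ after $O(m\log(2h))$ closures. One more split, along the linear part of $g$, gives $g\ge0$.
\end{proof}

\bigskip

Now let $K$ be a nonempty set of the form~\eqref{eq:K}. After a small unimodular transformation the common kernel of $A$ and $A'$ splits off as a direct factor, so we assume that this kernel is zero. Then $K$ contains no line.

\begin{claim}\label{cl:hull}
We have $K_I=\conv(K\cap\Z^n)+\rec(K)$, and $K_I\subseteq\Sp^t(K)$ for all $t$.
\end{claim}

\begin{proof}
For the inclusion $\supseteq$ it is enough that rational vectors are dense in $\rec(K)=\{u:Au\le0,\ A'u\in L\}$. If some $u\in\rec(K)$ has $A'u\in\inte L$, then such vectors form a dense subset of $\rec(K)$ that is open in the rational cone $\{Au\le0\}$, and density follows. Otherwise $A'\rec(K)$ is $\{0\}$ or a boundary ray $\R_+(1,\bar y)$ of $L$. Here $\bar y$ is the point of least Euclidean norm in the rational polyhedron $\{v:(1,v)=A'u\text{ for some $u$ with }Au\le0\}$, so it is rational. In both cases $\rec(K)$ is a rational polyhedral cone.

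For the inclusion $\subseteq$, take a convergent sequence of convex combinations $\sum_{i=0}^n\lambda_iz_i$ of integer points of $K$. As $K$ has no line, some affine function is at least the Euclidean norm on $K$. Hence the terms $\lambda_iz_i$ are bounded. Along a subsequence, for each $i$, either $\lambda_i$ converges and $z_i$ is constant, or $\lambda_i\to0$ and $\lambda_iz_i$ tends to a vector of $\rec(K)$.

Thus $K_I$ is a convex hull of integer points and of rays starting at integer points. Each of these is its own split closure, so $K_I=\Sp^t(K_I)\subseteq\Sp^t(K)$.
\end{proof}

It remains to show $\Sp^t(K)\subseteq K_I$. To remove degenerate cases, consider
$$\tilde K:=\{(x,\theta,y)\in\R^{n+1}\times L:\ \theta\ge0,\ Ax\le b+\theta\mathbf 1,\ -\theta\mathbf 1\le A'x+b'-y\le\theta\mathbf 1\}.$$
The injective map $x\mapsto(x,0,A'x+b')$ sends $K$ onto $\tilde K\cap\{\theta=0\}$. By Claim~\ref{cl:hull}, applied to both sets, it sends $K_I$ onto $\tilde K_I\cap\{\theta=0\}$. By Observation~\ref{obs}(a) it suffices to treat $\tilde K$. After renaming, we may therefore assume that
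$$K=\{(x,y)\in\R^n\times L:\ s_j(x,y)\ge0\text{ for }j\in J\},\qquad s_j(x,y)=A_jx+C_jy+\beta_j,$$
where the $s_j$ are small and integral, the rows $A_j$ span $\R^n$, the set $K$ has an integer point, and some vector of $\rec(K)$ has $y\in\inte L$. Let $N:=n+k+1$.

The closed convex set $K_I$ has the pointed recession cone $\rec(K)$. It is therefore described by its valid affine inequalities $f\ge0$ whose linear part $\bar f$ is positive on $\rec(K)\setminus\{0\}$. Fix such an $f$, with real coefficients. We must prove that
\begin{equation}\label{eq:goal}
f\ge0\quad\text{on }\Sp^t(K),\quad\text{where }t=\ell^{O(1)}\text{ does not depend on }f.
\end{equation}

\bigskip

Let $\ip{u}{v}:=u_0v_0-u_1v_1-\dots-u_kv_k$ and $q(u):=\ip uu$. For $u,v\in L$ we have $\ip uv\ge\sqrt{q(u)q(v)}$. If both are nonzero, then $\ip uv=0$ exactly when they span the same boundary ray of $L$.

Minimize $\bar f$ over $\{(x,y)\in\rec(K):\sqrt{q(y)}\ge1\}$. The minimum is attained at a point $(x^\circ,p^\circ)$, and $q(p^\circ)=1$ by scaling. We may take $x^\circ$ to be a vertex of $\{x:A_jx+C_jp^\circ\ge0,\ j\in J\}$. Let $B\subseteq J$ index the constraints that are tight at this vertex. The concave constraint $\sqrt{q(y)}\ge1$ can be satisfied strictly, so there are Lagrange multipliers $\lambda_j,\mu\ge0$ with
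\begin{equation}\label{eq:kkt}
f=\sum_{j\in B}\lambda_js_j+\mu\ip{p^\circ}{y}+\text{const}.
\end{equation}

Choose $B_0\subseteq B$ such that the matrix $A_{B_0}$ is square and nonsingular. Let $D:=|\det A_{B_0}|$ and $w:=(s_j)_{j\in B_0}$. In the coordinates $(w,y)$ we have
\begin{equation}\label{eq:tableau}
Ds_j=G_jw+\ip{a_j}{y}+\gamma_j\qquad(j\in J),
\end{equation}
with small integral $G_j,a_j,\gamma_j$. Evaluating the linear parts at $(x^\circ,p^\circ)$ shows that $p^\circ$ lies in
$$\Pi:=\{y:\ip{a_j}y\ge0\text{ for }j\in J,\ \ \ip{a_j}y=0\text{ for }j\in B\}.$$
Fix a small $\alpha\ge2$ with $q(a_j)\ge-\alpha^2$ for all $j$. Then
\begin{equation}\label{eq:refl}
2\ip{a_j}u\ip{a_j}v\ge-\alpha^2\ip uv\qquad\text{for all }u,v\in L.
\end{equation}
Indeed, if $q(a_j)\ge0$, then $a_j\in L\cup(-L)$ and the left side is nonnegative. If $q(a_j)<0$, then the reflection $u':=u-2\ip{a_j}ua_j/q(a_j)$ lies in $L$, and $\ip{u'}v\ge0$ gives~\eqref{eq:refl}.

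The vector $p^\circ$ may have an extremely small product with an integral boundary vector of $L$. We first move it away from that vector without leaving $\Pi$.

\begin{claim}\label{cl:thick}
There are $p,r\in\Pi\cap L$ with $q(p)=1$, $q(r)=0$ and $\ip pr\le1$, such that $r$ is zero or a primitive integral vector, $p^\circ\in\cone(p,r)$, and
$$\ip pe\ge1/\alpha\qquad\text{for every nonzero integral }e\in L.$$
\end{claim}

\begin{proof}
If $p^\circ$ has the last property, take $p:=p^\circ$ and $r:=0$. Otherwise let $r\in L$ be a primitive integral vector with $\sigma:=\ip{p^\circ}r<1/\alpha$. Since $q(r)\le\sigma^2<1$, we have $q(r)=0$. The vector $v:=p^\circ-r/(2\sigma)$ satisfies $q(v)=0$ and $\ip vr=\sigma>0$, so $v\in L$.

Let $a=a_j$ with $j\in J$, or $a=-a_j$ with $j\in B$. Then $\ip a{p^\circ}\ge0$. If $\ip ar\le-1$, then $\ip av\ge1/(2\sigma)$ and $2\ip ar\ip av\le-1/\sigma<-\alpha^2\sigma$, contrary to~\eqref{eq:refl}. As $\ip ar$ is an integer, this proves $r\in\Pi$. Define
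$$p:=\frac{v}{\alpha\sigma}+\frac\alpha2\,r,\qquad\text{so that}\qquad p^\circ=\alpha\sigma\,p+\frac{1-\alpha^2\sigma^2}{2\sigma}\,r.$$
Then $p\in L$, $q(p)=1$ and $\ip pr=1/\alpha$. If $\ip{a_j}r=0$, then $\ip{a_j}p=\ip{a_j}{p^\circ}/(\alpha\sigma)$. If $\ip{a_j}r\ge1$, then~\eqref{eq:refl} gives $\ip{a_j}v\ge-\alpha^2\sigma/2$, so $\ip{a_j}p\ge0$. Hence $p\in\Pi$. Finally, a nonzero integral $e\in L$ either is a positive integer multiple of $r$, or has $\ip er\ge1$ and thus $\ip pe\ge\alpha/2$.
\end{proof}

Define the norm $|y|:=(2\ip py^2-q(y))^{1/2}$. A real isometry of $q$ taking $p$ to $(1,0,\dots,0)$ turns it into the standard Euclidean norm. So $|\ip uv|\le|u||v|$, and $\Z^{k+1}$ has determinant $1$ in this norm. Call $y$ \emph{short} if $|y|$ is small. For instance, $|r|\le\sqrt2$.

Every nonzero integral $e$ has $|e|\ge1/\alpha$: either $|e|^2\ge|q(e)|\ge1$, or Claim~\ref{cl:thick} applies to $e$ or $-e$. A reduced basis $b_0,\dots,b_k$ of $\Z^{k+1}$ satisfies $\prod|b_i|\le2^{k(k+1)/4}$ by~\cite{LLL}, so it consists of short vectors. Its Gram matrix $(\ip{b_i}{b_j})$ is small and unimodular, and so has a small inverse. Put $\eta_i:=\ip{b_i}y$. The map $y\mapsto\eta$ is unimodular, and the norms $|y|$ and $\|\eta\|_\infty$ agree up to a small factor. For short integral $a$, the form $\ip ay$ is a small integral combination of the $\eta_i$.

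In the coordinates $(w,\eta)$, the integer points form a translate of a lattice between $D\Z^N$ and $\Z^N$. This translate has a small point and the lattice has a small basis. So there are unimodular affine coordinates $\xi$ on $\R^N$ of which $(w,\eta)$ is a small integral affine function. \emph{From now on, smallness of points and affine functions refers to the coordinates $\xi$.} A point is small exactly when its \emph{size} $\max\{\|w\|_\infty,|y|\}$ is small. The coordinates depend on $f$, but none of the bounds do.

In~\eqref{eq:tableau} the part $G_jw+\gamma_j$ is still small, but $a_j$ need not be short. Let $J_0:=\{j:\ip{a_j}p\le\alpha\}$, which contains $B$. From $|a_j|^2\le2\ip{a_j}p^2+\alpha^2$ we get
\begin{equation}\label{eq:J0}
|a_j|\le2\alpha\quad(j\in J_0),\qquad\qquad|a_j|\le2\ip{a_j}p\quad(j\notin J_0).
\end{equation}
Let $\Pi_0\supseteq\Pi$ be the cone defined by the conditions of $\Pi$ with $j\in J_0$. It is generated by short integral vectors. Choose a small $\kappa\ge1$ that is at least $\sum|b_i|$ and at least $k+1$ times the norm of each generator. Define
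$$E:=\{e\in\Z^{k+1}:|e-4\kappa p|\le\kappa\}.$$
This set contains all vertices of a lattice parallelepiped containing $4\kappa p$. Hence $E$ spans $\R^{k+1}$ and $p\in\cone(E)$. The ball of radius $2\kappa$ around $4\kappa p$ lies in $\inte L$. Therefore $E\subseteq\inte L$, and $L$ is contained in the polyhedral cone
$$L':=\{y:\ \ip ry\ge0,\ \ \ip{e\pm b_i}y\ge0\text{ for }e\in E,\ 0\le i\le k\}.$$
Note that
\begin{equation}\label{eq:coercive}
\ip ey\ge\|\eta\|_\infty\qquad\text{for }e\in E,\ y\in L'.
\end{equation}

Write $4\kappa p$ as a nonnegative combination of at most $k+1$ generators of $\Pi_0$, and round the coefficients down. This gives a vector $d\in E\cap\Pi_0$. By~\eqref{eq:J0},
\begin{equation}\label{eq:d}
\ip{a_j}d\ge4\kappa\ip{a_j}p-\kappa|a_j|\ge|a_j|>0\qquad(j\notin J_0).
\end{equation}
In particular $d\in\Pi$. Using~\eqref{eq:J0} for $j\in J_0$, and~\eqref{eq:refl} with $u=d$ for $j\notin J_0$, we find a small $M$ such that
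\begin{equation}\label{eq:lower}
\ip{a_j}y\ge-M|y|\qquad\text{for }j\in J,\ y\in L.
\end{equation}

\bigskip

Let $\mathcal F$ consist of the functions $s_j$ for $j\in B$ and $\ip ey$ for $e\in E\cup\{r\}$. They are small, integral, and nonnegative on $K$. By~\eqref{eq:kkt} and Claim~\ref{cl:thick}, we have $f\in\cone(\mathcal F\cup\{1,-1\})$. Say that $z'$ \emph{dominates} $z$ if $F(z')\le F(z)$ for all $F\in\mathcal F$.

The next claim is the core of the proof. It shows that every integer point of $K$ is dominated by a small one. We state it in a form that also applies to certain points outside $K$.

\begin{claim}\label{cl:dom}
There is a small $R\ge2$ with the following property. Let $z=(x,y)$ be an integer point with $y\in L'$ and $s_j(z)\ge0$ for $j\in B$. Assume that $y\in L$ if $|y|\le R$, and also if $r\ne0$ and $\ip ry=0$. Then $z$ is dominated by an integer point $z'=(x',y')$ of size at most $R$ such that
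\begin{itemize}
\item[(i)] $s_j(z')\ge0$ for every $j\in J$ with $s_j(z)\ge0$;
\item[(ii)] $y'\in L$, and $y'$ lies in $\inte L$ or is a positive multiple of $y$.
\end{itemize}
\end{claim}

\begin{proof}
We give four variants of one construction. Each uses an integral vector $u\in\Pi\cap L$ and an affine subspace $Y$ containing $y$:
$$
\begin{array}{llll}
(1)& u=d,& Y=\R^{k+1},&\text{always available;}\\
(2)& u=r,& Y=\{v:\ip rv=\ip ry\},&\text{if $\ip ry$ is positive and small;}\\
(3)& u=r,& Y=\R r,&\text{if $r\neq0$ and $y$ is a positive multiple of $r$;}\\
(4)& u=0,& Y=\{y\},&\text{if $y$ is short and lies in $L$.}
\end{array}
$$
In each variant $Y$ is given by small integral equations. We assert that if $\ip{a_j}u=0$, then on $Y$ the function $\ip{a_j}{\cdot}$ equals a small integral linear form plus a constant whose negative part is small.

In (1) this holds because~\eqref{eq:d} forces $j\in J_0$. In (2), write $a_j=a_j'+m_jr$ with $m_j:=\lfloor\ip{a_j}p/\ip rp\rfloor\ge0$. Then $q(a'_j)=q(a_j)$ and $0\le\ip{a'_j}p\le1$, so $a_j'$ is short, and the constant $m_j\ip ry$ is nonnegative. In (3) the function vanishes on $Y$. In (4) the assertion is~\eqref{eq:lower}.

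Consequently Claim~\ref{cl:prox} applies to the following system in $z''=(x'',y'')$:
$$y''\in Y,\qquad s_j(z'')\le s_j(z)\ \ (j\in B),\qquad s_j(z'')\ge0\ \ \big(s_j(z)\ge0,\ \ip{a_j}u=0\big).$$
The point $z$ solves the system, so there is a small integral solution $z''$. In (4) take $z':=z''$.

In the other variants, keep the coordinates $w$ of $z''$ and replace $y''$ by $y''+\nu u$, where $\nu$ is a positive integer multiple of $D$. The point stays integral. The values $s_j$ with $\ip{a_j}u=0$ do not change, and these include all $j\in B$. For a small $\nu$, the vector $y''+\nu u$ lies in $\inte L$ in (1) and (2), and is a positive multiple of $r$ in (3). For (1) this uses $q(d)\ge1$, and for (2) it uses $q(y''+\nu r)=q(y'')+2\nu\ip ry$. At the resulting point every $s_j$ has small negative part, by~\eqref{eq:tableau} and~\eqref{eq:lower}. If $\ip{a_j}u\ne0$, then $\ip{a_j}u\ge1$, so a further small increase of $\nu$ makes all such $s_j$ nonnegative. Call this point $z'$.

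Every variant thus gives a small integer point $z'$ that satisfies (i), (ii) and $s_j(z')\le s_j(z)$ for $j\in B$. It remains to choose the variant so that $\ip e{y'}\le\ip ey$ for $e\in E\cup\{r\}$. We fix the bounds in the following order. Let $\rho_1$ be a small upper bound on $\ip r{y'}$ for all outputs of (1). Let $R_1$ be a small bound on the size of all outputs of (1), of (3), and of (2) with $\ip ry\le\rho_1$. By~\eqref{eq:coercive} there is a small $\rho_2$ such that $\ip e{y'}\le\ip ey$ whenever $e\in E$, $|y'|\le R_1$, $y\in L'$ and $|y|>\rho_2$. Finally, let $R\ge\max\{2,R_1,\rho_2\}$ be a small bound on the size of all outputs of (4) with $|y|\le\rho_2$.

If $|y|\le\rho_2$, then $y\in L$ and we use (4). Suppose that $|y|>\rho_2$. Use (1) if $r=0$ or $\ip ry>\rho_1$, and use (2) if $0<\ip ry\le\rho_1$. In the remaining case $r\ne0$, $\ip ry=0$ and $y\in L$, so (3) is available. In all cases $z'$ dominates $z$.
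\end{proof}

Consider the cone of affine functions $g\in\cone(\mathcal F\cup\{1,-1\})$ that are nonnegative at all integer points of $K$ of size at most $R$. It contains $f$. It is defined by small integral inequalities, so it is generated by small integral functions. To prove~\eqref{eq:goal} it suffices to treat each generator $g$, and we fix one.

If $z'$ dominates $z$, then $g(z')\le g(z)$. So Claim~\ref{cl:dom} shows that $g\ge0$ on all of $K\cap\Z^N$. By Carath\'eodory's theorem and Cramer's rule, $g$ is a combination of elements of $\mathcal F\cup\{1,-1\}$ with small nonnegative coefficients. Hence $g\ge-h$ on $K$ for a small positive integer $h$.

To apply Claim~\ref{cl:poly} we have to discard the constraints whose $a_j$ is not short. The following claim says when this is harmless.

\begin{claim}\label{cl:large}
There is a small $\Lambda\ge2\alpha$ such that an integer point $z'=(x',y')$ of size at most $R$ satisfies $s_j(z')\ge0$ in each of the following cases:
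\begin{itemize}
\item[(i)] $y'\in\inte L$ and $|a_j|>\Lambda$;
\item[(ii)] $y'$ is a positive multiple of a primitive integral vector $e$ with $\ip{a_j}e>\Lambda$.
\end{itemize}
\end{claim}

\begin{proof}
By~\eqref{eq:tableau} we only need $\ip{a_j}{y'}$ to exceed a certain small number. In (ii) we have $\ip{a_j}{y'}>\Lambda$. In (i) let $\nu:=2\ip{y'}d$, a small positive integer. As $q(y')\ge1$, we have $q(\nu y'-d)=\nu^2(q(y')-1)+q(d)>0$ and $\ip{\nu y'-d}{y'}>0$. Thus $\nu y'-d\in L$. Since $j\notin J_0$, inequalities~\eqref{eq:d} and~\eqref{eq:lower} give $\nu\ip{a_j}{y'}\ge\Lambda-M|\nu y'-d|$. Both $\nu$ and the subtracted term have small bounds independent of $\Lambda$, so a small $\Lambda$ suffices.
\end{proof}

Let $\mathcal R$ be the finite set of primitive integral vectors $e$ on the boundary of $L$ with $|e|\le R$. It contains $r$ if $r\neq0$. We now apply Claim~\ref{cl:poly} over the apex of $L$, then over the rays spanned by $\mathcal R$, and then over the whole cone. Let $t_0=\ell^{O(1)}$ be a common bound for these applications.

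\begin{claim}\label{cl:lift}
For every $e\in\mathcal R\cup\{d\}$, we have $g+h\ip ey\ge0$ on $\Sp^{2t_0+2}(K)$.
\end{claim}

\begin{proof}
By~\eqref{eq:tableau}, the face $K\cap\{\ip dy=0\}=K\cap\{y=0\}$ is a polyhedron defined by small integral inequalities. Claim~\ref{cl:poly} and Observation~\ref{obs}(b) show that $g+h\ip dy\ge0$ on $X:=\Sp^{t_0+1}(K)$.

For $e\in\mathcal R$, let $Q_e$ be the polyhedron given by
$$y\in\R_+e,\qquad g\ge-h,\qquad g+h\ip dy\ge0,\qquad s_j\ge0\ \text{ for all $j$ with }\ip{a_j}e\le\Lambda R.$$
It contains $X\cap\{\ip ey=0\}$, and all $j\in B$ are retained. On the ray $\R_+e$ we have $\ip{a_j}y=\ip{a_j}e\ip dy/\ip de$, and $-MR\le\ip{a_j}e\le\Lambda R$ for the retained $j$. So $Q_e$ can be defined by small integral inequalities.

Suppose that an integer point $z\in Q_e$ has $g(z)<0$. Then $\ip dy>0$, so $y$ is a positive multiple of $e$. Take $z'$ from Claim~\ref{cl:dom}. It satisfies the retained constraints, and $y'$ lies in $\inte L$ or is a positive multiple of $e$. Each omitted $j$ has $\ip{a_j}e>\Lambda$ and $|a_j|>\Lambda$, so $s_j(z')\ge0$ by Claim~\ref{cl:large}. Thus $z'\in K\cap\Z^N$ and $g(z')\le g(z)<0$, which is impossible.

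Claim~\ref{cl:poly} now gives $g\ge0$ on $\Sp^{t_0}(Q_e)$. Observation~\ref{obs}(b), applied to $X$, completes the proof.
\end{proof}

\begin{claim}\label{cl:final}
We have $g\ge0$ on $\Sp^{3t_0+2}(K)$.
\end{claim}

\begin{proof}
For every integral $v\notin L$ with $|v|\le R$ there is a short integral $e_v\in L$ with $\ip{e_v}v<0$. To see this, pick $e\in E$ with $\ip ev\ne0$. If $\ip ev<0$, take $e_v:=e$. Otherwise $q(v)<0$, and we take $e_v:=|q(v)|e+2\ip evv$, a positive multiple of the reflection of $e$ along $v$.

Let $Q$ be the polyhedron given by $y\in L'$, $g\ge-h$, all inequalities $\ip{e_v}y\ge0$, the inequalities of Claim~\ref{cl:lift}, and the constraints $s_j\ge0$ with $|a_j|\le\Lambda$. These inequalities are small and integral, they include those indexed by $B$, and they hold on $\Sp^{2t_0+2}(K)$.

Suppose that an integer point $z\in Q$ has $g(z)<0$. Then
\begin{equation}\label{eq:positive}
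\ip ey>0\qquad\text{for all }e\in\mathcal R\cup\{d\}.
\end{equation}
In particular $\ip ry>0$ if $r\ne0$. If $|y|\le R$, the inequalities $\ip{e_v}y\ge0$ force $y\in L$. So Claim~\ref{cl:dom} applies and gives a point $z'$. If $y'$ were on the boundary of $L$, it would be zero or a multiple of some $e\in\mathcal R$. It would also be a positive multiple of $y$, contradicting~\eqref{eq:positive}. Hence $y'\in\inte L$, and $z'$ satisfies the omitted constraints by Claim~\ref{cl:large}. Again $z'\in K\cap\Z^N$ and $g(z')<0$, which is impossible.

By Claim~\ref{cl:poly}, $g\ge0$ on $\Sp^{t_0}(Q)\supseteq\Sp^{3t_0+2}(K)$.
\end{proof}

The number $3t_0+2=\ell^{O(1)}$ depends on neither $g$ nor $f$. This establishes~\eqref{eq:goal}, and Theorem~\ref{thm:main} follows.

\section{Proof that the hypotheses are sharp}

We prove Theorem~\ref{thm:sharp} by embedding polyhedra of arbitrarily large split rank into one convex set. They are modeled on the examples of~\cite{CKS} and~\cite{CDDFG}, with the triangle used there replaced by the following tetrahedron from~\cite{BS}:
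$$T:=\conv\{(1,0,0),\,(0,1,0),\,(-1,-1,0),\,(1,2,3)\}.$$

We need two properties of $T$. First, its integer points have $x_3\in\{0,3\}$. Indeed, the three forms $x_1+x_2-x_3$, $x_1-2x_2+x_3$ and $x_2-2x_1$ add up to zero, and each is at most $1-x_3/3$ on $T$. At an integer point with $x_3>0$ they all vanish, so $x_3=3x_1$. Second, every nonzero $c\in\Z^3$ has width at least $2$ on $T$. This is clear if $c_1=c_2=0$. Otherwise $c$ takes both signs on the first three vertices, since their sum is zero.

Let $o=(\frac14,\frac12,\frac34)$ be the centroid of $T$. In the space of points $(x,w)\in\R^3\times\R$, define
$$T_H:=\conv\big((T\times\{0\})\cup\{(o,H)\}\big)-\R_+(0,1).$$

\begin{claim}\label{cl:tetra}
If $H\ge2$, then $T_{H/8}\subseteq\Sp(T_H)$.
\end{claim}

\begin{proof}
The polyhedron $T_0$ is integral, so we only need to check that $(o,H/8)$ survives each nonzero direction $(c,c_4)\in\Z^3\times\Z$. If $c_4\ne0$, the vertical ray below $(o,H)$ meets the corresponding hyperplanes at a height in $[H-1,H]$ and at arbitrarily low heights, which is enough. If $c_4=0$, the width bound gives $x\in\frac12(T+o)$ with $cx\in\Z$. Then $(x,H/2)\in T_H$ and $x':=o-\frac13(x-o)\in T$, and $(o,H/8)=\frac14(x,H/2)+\frac34(x',0)$.
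\end{proof}

Fix $t\ge0$ and let $m:=3\cdot8^t$. By Claim~\ref{cl:tetra}, $(o,3)\in\Sp^t(T_m)$.

\bigskip

For part (a), let $K\subseteq\R^7$ consist of the points $(x,w,v,z_1,z_2)$ with
$$x\in T,\qquad w\le z_2-z_1,\qquad w\le6v+9+z_1-z_2,\qquad z_1\ge v^2,\qquad z_2\ge(v+x_3)^2.$$
Let $\delta_1,\delta_2$ be the slacks of the two quadratic inequalities. If $x_3=0$ then $w\le\delta_2-\delta_1$, and if $x_3=3$ then $w\le\delta_1-\delta_2$. So $w\le\delta_1+\delta_2$ at all integer points of $K$. Since $u^2\ge2mu-m^2$ for all $u$, the inequality
$$w\le z_1+z_2-2m(2v+x_3)+2m^2$$
is valid for $K_I$. The integral affine map $(x,w)\mapsto(x,w,m,m^2,m^2+(2m+3)x_3)$ sends $T_m$ into $K$, and turns this inequality into $w\le3x_3$. By Observation~\ref{obs}(a), the image of $(o,3)$ lies in $\Sp^t(K)\setminus K_I$.

\bigskip

For part (b), let $P(v,u):=3v^3+(v+u)^3$, which is convex on $\R^2_+$, and let
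$$K:=\{(x,v,z)\in T\times\R_+\times\R:\ P(v,x_3)\le z\}.$$
Put $\sigma:=P(m+1,0)-P(m,0)=12m^2+12m+4$. As $m\ge3$,
$$P(m,3)-P(m-1,3)=12m^2+6m+22\le\sigma\le P(m+1,3)-P(m,3).$$
By convexity, $P(v,u)\ge P(m,u)+\sigma(v-m)$ for all integers $v\ge0$ and $u\in\{0,3\}$. Hence
$$z\ge4m^3+(3m^2+9m+9)x_3+\sigma(v-m)$$
is valid for $K_I$. The integral affine map $(x,w)\mapsto(x,\,m,\,4m^3+(3m^2+9m+9)x_3-w)$ turns this inequality into $w\le0$. It turns the cubic constraint into $w\le x_3(3-x_3)(3m+3+x_3)$, which holds on $T_0$ and at $(o,m)$. So it sends $T_m$ into $K$, and the image of $(o,3)$ lies in $\Sp^t(K)\setminus K_I$.

In both parts $K$ does not depend on $t$, so its split rank is infinite. This proves Theorem~\ref{thm:sharp}.

\end{document}
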